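\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[top=25mm,bottom=20mm,left=25mm,right=20mm]{geometry}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\one}{\mathbf 1}
\newcommand{\sn}{\mathsf s}
\newcommand{\cs}{\mathsf c}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bfseries BQP-completeness and an exponential quantum query speedup for Q1 finite element discretizations of anisotropic plane elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We exhibit a symmetric coercive boundary value problem in two space dimensions that is complete for quantum computation. The problem is linear elasticity on the clamped unit square, with a constant load and an optional reaction term. The stiffness is constant on the cells of a mesh of width $h=2^{-L}$. It lies within a factor $\kappa$ of a homogeneous orthotropic material whose shear modulus may be arbitrarily small. Preconditioning the Q1 system by two reaction--diffusion operators, we estimate the compliance of the exact solution to accuracy $\varepsilon$ with
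\[
\mathcal O\big(\sqrt\kappa\,\varepsilon^{-1}\log(\kappa/\varepsilon)\big)
\]
quantum queries to the stiffness. Conversely, we encode arbitrary quantum circuits in such media. If $L$ and $\kappa$ are given in unary and the stiffness is given by a Boolean circuit, deciding the compliance with a fixed constant gap is complete for promise BQP. With oracle access and $\kappa\le L^4$, every randomized classical algorithm needs $h^{-\gamma}$ queries for this task, where $\gamma>0$ is an absolute constant, while $\mathcal O(L^2\log L)$ quantum queries suffice. The hard media are strongly anisotropic: their reference shear modulus is polynomially small in $h$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Whether quantum computers can be exponentially faster for finite element problems in two or three dimensions has been asked since the early work on quantum linear systems. Inversion of sparse, well-conditioned, succinctly described matrices is BQP-complete \cite{HHL}, and Clader, Jacobs, and Sprouse \cite{CJS} proposed to carry this advantage over to finite elements. Montanaro and Pallister \cite{MP} found only a polynomial gain in fixed dimension when the solution is regular and the mesh is chosen from the target accuracy. Their analysis leaves room for problems in which the mesh is dictated by the microstructure of a material.

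Quantum preconditioning makes such meshes affordable. Deiml and Peterseim \cite{DP} encode a BPX-preconditioned Q1 system at a cost polylogarithmic in $1/h$, and Jin, Liu, Ma, and Yu \cite{JLMY} do so for finite differences. Yang, Yu, and Zhang \cite{YYZ} treat constant-coefficient reaction--diffusion equations. They reduce the encoding to one-dimensional maps into a local $L^2$-orthonormal basis, obtain bounds uniform in the reaction coefficient, and control the continuous error. Related solvers have been developed for homogenization \cite{LOC,BDP} and for elasticity \cite{DS}.

These are upper bounds, and \cite{YYZ} expressly refrains from claiming an asymptotic advantage. Comparison with multigrid or a fast sine solver cannot establish one, because a classical algorithm that returns a single number need not visit every cell. Childs et al.\ \cite{CJKVY} stress that adaptive and Monte Carlo methods must also be excluded, and they leave open whether heterogeneous equations give a significant overall advantage. The published hardness results closest to this question concern oscillator dynamics with nonlocal springs \cite{BBKSW}, trusses whose bars may cross \cite{KZ}, or a growing space dimension \cite{WAH}.

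The present work gives a positive answer for a class of elliptic problems on the unit square. The equation of \cite{YYZ} is replaced by two anisotropic reaction--diffusion equations with a variable coupling, in the specific form of plane elasticity. The load is constant and the output is the compliance $J$, which is the mean displacement in the direction of the load. The class is defined by a pointwise inequality on the stiffness. We assume nothing about condition numbers or solution norms, and no preconditioned input state is supplied. The contributions are as follows.
\begin{itemize}
\item \textbf{Completeness for quantum computation in two dimensions.}
Let the stiffness be given by a Boolean circuit, with the contrast $\kappa$ and $L=\log_2(1/h)$ in unary. For an absolute constant $J_*>0$, distinguishing $J\ge2J_*$ from $J\le J_*$ is complete for promise BQP (Theorem~\ref{thm:bqp}). This holds for the exact solution and for its Q1 approximation.

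\item \textbf{An unconditional exponential separation.}
With oracle access to the stiffness and $\kappa\le L^4$, the same decision takes $\mathcal O(L^2\log L)$ quantum queries and $2^{\Omega(L)}$ randomized queries (Theorem~\ref{thm:separation}). The lower bound covers adaptive, multiscale, and Monte Carlo methods alike.

\item \textbf{An elastic medium that evaluates a given circuit.}
For a real quantum circuit with amplitude $\alpha$, we construct a medium whose compliance is comparable to $\alpha^2$, up to an additive error that decreases with the contrast (Theorem~\ref{thm:medium}). Its energy is equivalent to that of a soft isotropic matrix reinforced by two families of slightly wavy fibers.

\item \textbf{A solver uniform in the anisotropy.}
The exact compliance can be estimated to accuracy $\varepsilon$ with $\mathcal O(\sqrt\kappa\,\varepsilon^{-1}\log(\kappa/\varepsilon))$ queries, independently of the mesh, the shear modulus, and the reaction coefficient (Theorem~\ref{thm:algorithm}). This part combines the local coordinates of \cite{DP,YYZ} with fast inversion \cite{TAWL}.
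\end{itemize}

The contrast is measured against an orthotropic reference material. In the hard instances, its shear modulus is polynomially small in $h$ and $\kappa$ grows polynomially with the input size. We make no hardness claim for scalar equations or for materials of bounded anisotropy.

Section~\ref{sec:model} states the problem and encodes the preconditioned system. Section~\ref{sec:circuits} turns a circuit into a first-order differential system, and Section~\ref{sec:medium} realizes that system in an elastic medium. The complexity bounds are proved in Section~\ref{sec:complexity} and discussed in Section~\ref{sec:discussion}. Appendix~\ref{app:error} contains the finite element error estimate.

\section{Reaction--diffusion preconditioning for Q1 plane elasticity}\label{sec:model}

Throughout, $\Omega=(0,1)^2$ and $V=H_0^1(\Omega)^2$. For functions, $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of $L^2(\Omega)$. The letter $C$ denotes absolute constants, and $\bar q=3-q$ for $q\in\{1,2\}$.

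\subsection{Model problem and Q1 discretization}

Let $0<\beta\le1/2$, $c\ge0$, $\kappa\ge1$, and $L\ge1$. Define the scaled strain
\[
e(v)=(e_1,e_2,e_3)^T=\big(\partial_1v_1,\ \partial_2v_2,\ \beta(\partial_2v_1+\partial_1v_2)\big)^T.
\]
Let $A$ be a symmetric $3\times3$ matrix field, constant on each cell of the uniform mesh of width $h=2^{-L}$, such that
\begin{equation}\label{class}
I\preceq A(x)\preceq\kappa I.
\end{equation}
For the load $f=(1,0)^T$, we seek $u\in V$ with
\begin{equation}\label{problem}
a(u,v):=(Ae(u),e(v))+c(u,v)=(f,v)\qquad\text{for all }v\in V.
\end{equation}
This is plane elasticity with Voigt stiffness $\diag(1,1,\beta)\,A\,\diag(1,1,\beta)$. The reference material $A=I$ has unit axial moduli and shear modulus $\beta^2$.

For $\ell\ge L$, let $V_\ell\subset V$ be the Q1 space on the mesh of width $h_\ell=2^{-\ell}$, and let $u_\ell$ be the Galerkin solution. The compliances $J=(f,u)$ and $J_\ell=(f,u_\ell)$ satisfy
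\begin{equation}\label{variational}
\sqrt{J_\ell}=\sup_{0\ne v\in V_\ell}\frac{|\int_\Omega v_1|}{a(v,v)^{1/2}},\qquad
\sqrt J=\sup_{0\ne v\in V}\frac{|\int_\Omega v_1|}{a(v,v)^{1/2}}.
\end{equation}
In particular, $J_L\le J_\ell\le J$.

The numbers $\beta$ and $c$ and the entries of $A$ are finite binary fractions. A classical query returns $A$ on a chosen cell. A quantum query is the corresponding reversible operation, applied in superposition.

\subsection{The reference operator}

Set
\[
Dv=\big(\partial_1v_1,\ \beta\partial_2v_1,\ \sqrt c\,v_1,\ \beta\partial_1v_2,\ \partial_2v_2,\ \sqrt c\,v_2\big)^T.
\]
Then $\|Dv\|^2$ is the energy of the two uncoupled operators $-\partial_1^2-\beta^2\partial_2^2+c$ and $-\beta^2\partial_1^2-\partial_2^2+c$. The one-dimensional Poincar\'e inequality gives $\|v\|\le\|Dv\|$. For $\xi\in\mathbb R^6$, write $\hat\xi=(\xi_1,\xi_5,\xi_2+\xi_4)^T$ and define a symmetric matrix field $B$ by
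\[
\xi^TB\xi=|\xi|^2+2\beta^2\xi_1\xi_5+\hat\xi^T(A-I)\hat\xi.
\]
We shall repeatedly use the identity
\begin{equation}\label{swap}
(\partial_1\Psi,\partial_2w)=(\partial_2\Psi,\partial_1w),\qquad \Psi\in H^1(\Omega),\quad w\in H_0^1(\Omega).
\end{equation}
Taking $\Psi=v_1$ and $w=v_2$, and noting that $|\hat\xi|^2\le2|\xi|^2$, we obtain
\begin{equation}\label{korn}
a(v,v)=(BDv,Dv),\qquad \tfrac34I\preceq B\preceq2\kappa I.
\end{equation}
Thus \eqref{problem} is also a reaction--diffusion system for two species with cross-diffusion.

\begin{lemma}[Finite element error]\label{lem:error}
There is an absolute constant $c_0>0$ such that, for $\ell\ge L$,
\[
|J-J_\ell|\le\|u-u_\ell\|\le C\beta^{-1}\sqrt{\kappa(1+c)}\;2^{-c_0\ell/(\kappa L)}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:error}. The rate is slow, but it suffices because the level $\ell$ enters only the gate count, and does so polynomially.

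\subsection{Block encoding of the preconditioned system}

We use the one-dimensional value and derivative maps of \cite{YYZ}. They send nodal values to the coefficients of the $L^2$-orthonormal constant and linear modes on interval $i$:
\[
(E^{\mathrm{1d}}\bm v)_i=\begin{bmatrix}\sqrt{h_\ell}\,(v_i+v_{i+1})/2\\ \sqrt{h_\ell/12}\,(v_{i+1}-v_i)\end{bmatrix},\qquad
(C^{\mathrm{1d}}\bm v)_i=\begin{bmatrix}(v_{i+1}-v_i)/\sqrt{h_\ell}\\0\end{bmatrix}.
\]
Their tensor products give matrices $\mathbf E$ and $\mathbf D$ that take the nodal vector of $v\in V_\ell$ to the orthonormal coefficients of $v$ and $Dv$. In these coordinates, $B$ acts by one $6\times6$ matrix per cell.

For $1\le j<2^\ell$, let $\vartheta_j=\pi jh_\ell$. Let $\bm s_j$, $\hat{\bm s}_j$, and $\hat{\bm c}_j$ have $i$th entries
\[
\sqrt{2h_\ell}\sin(i\vartheta_j),\qquad
\sqrt{2h_\ell}\sin\big((i+\tfrac12)\vartheta_j\big),\qquad
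\sqrt{2h_\ell}\cos\big((i+\tfrac12)\vartheta_j\big).
\]
Here $i$ runs over interior nodes for the first family and over intervals for the other two. Each family is orthonormal, and
\begin{equation}\label{sine}
\begin{aligned}
E^{\mathrm{1d}}\bm s_j&=\sqrt{h_\ell}\cos(\vartheta_j/2)\,\hat{\bm s}_j\otimes\ket0+\sqrt{h_\ell/3}\,\sin(\vartheta_j/2)\,\hat{\bm c}_j\otimes\ket1,\\
C^{\mathrm{1d}}\bm s_j&=2h_\ell^{-1/2}\sin(\vartheta_j/2)\,\hat{\bm c}_j\otimes\ket0.
\end{aligned}
\end{equation}
Let $S$ be the square matrix with columns $\bm b/\|\mathbf D\bm b\|_2$, where $\bm b=\ket q\otimes\bm s_{j_1}\otimes\bm s_{j_2}$ and $q$ labels the displacement component. Define
\[
\mathcal C=B^{1/2}\mathbf DS,\qquad \mathcal E=\mathbf ES.
\]

\begin{lemma}[Block encodings]\label{lem:encoding}
The singular values of $\mathcal C$ lie in $[\sqrt3/2,\sqrt{2\kappa}]$. The matrices $\mathcal C$ and $\mathcal E$ have block encodings with normalizations $\sqrt{2\kappa}$ and $1$, using two queries and no queries, respectively. The gate counts are polynomial in $\ell$, the input bit lengths, and the number of precision bits.
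\end{lemma}
\begin{proof}
By \eqref{sine}, the vectors $\mathbf D\bm b$ are mutually orthogonal. Hence $\mathbf DS$ is an isometry, and \eqref{korn} gives the singular value bounds.

To implement $\mathbf DS$, keep $q$ and use rotations controlled on $(q,j_1,j_2)$ to prepare a constant-size register. This register selects one of the three entries of $Dv$ belonging to $v_q$ and the two local modes. Its amplitudes are the normalized products of the scalars in \eqref{sine} and in $D$. Controlled on this register, apply $\ket j\mapsto\hat{\bm s}_j$ or $\ket j\mapsto\hat{\bm c}_j$ in each coordinate. These sine and cosine transforms use $\mathcal O(\ell^2)$ gates \cite{KR}.

The columns of $\mathcal E$ have the same form and have norm at most one, since $\|v\|\le\|Dv\|$. One more flag rotation therefore encodes $\mathcal E$. Finally, to encode $B^{1/2}/\sqrt{2\kappa}$, query the cell, apply a unitary dilation of the resulting $6\times6$ contraction, and undo the query.
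\end{proof}

\section{Circuit encoding through directional averages}\label{sec:circuits}

We store a quantum state as a piecewise constant function on the square $Q=[\frac38,\frac58]^2$, extended by zero outside $Q$. Some qubits are binary digits of the first coordinate, and the others are digits of the second. This use of two coordinates as the two halves of a tape goes back to Moore \cite{Moore}.

\subsection{Averaging chains}

Let $\mathbb E^q_i$ be the orthogonal projection of $L^2(Q)$ that averages in the variable $x_q$ over each of the $2^i$ equal subintervals of $[\frac38,\frac58]$. Then $\Pi_*=\mathbb E^2_0\mathbb E^1_0$ projects onto the constants.

\begin{definition}[Averaging chain]\label{def:chain}
An averaging chain of depth $n\ge1$, even length $T\ge4$, and value $\alpha$ is a sequence of operators
\[
G_t=\mathbb E^{q(t)}_{i_t}M_t,\qquad 1\le t\le T,\qquad 0\le i_t\le n.
\]
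Here $q(t)=1$ for odd $t$ and $q(t)=2$ for even $t$. Each $M_t$ is multiplication by a real function with $|M_t|\le2$, constant on each of the $4^n$ equal subsquares of $Q$. We require
\begin{equation}\label{chain}
G_T\cdots G_1=\alpha\Pi_*,\qquad \|G_{t'}\cdots G_t\|\le4\quad(1\le t\le t'\le T).
\end{equation}
\end{definition}

By a \emph{gate} we mean a real orthogonal $2\times2$ matrix $R(y)$ acting on one target qubit, which may depend on the values $y$ of the other qubits. Hadamard, NOT, and Toffoli gates are of this form, as are diagonal sign oracles.

\begin{lemma}[From circuits to averaging chains]\label{lem:chain}
Let $W$ be a product of $g$ gates on $n$ qubits, and let $\alpha=\bra{+^n}W\ket{+^n}$. For each $k\ge1$, there is an averaging chain of depth $n$, length at most $k(2ng+4)$, and value $\alpha^k$. If the targets are $1,\cdots,n$ in this order, the length is $k(2n+4)$. Evaluating $M_t$ at a point requires at most one entry of one gate matrix.
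\end{lemma}
\begin{proof}
For $0\le i\le n$, let $\mathcal H_i$ be the range of $\Pi_i=\mathbb E^2_{n-i}\mathbb E^1_i$. Its functions are constant on $2^n$ rectangles of equal area, and we identify them with their vectors of values. In coordinates rescaled to $[0,1]$, qubit $j\le i$ is the $j$th binary digit of $x_1$, and qubit $j>i$ is the $(n+1-j)$th digit of $x_2$. For every $i$, the constants correspond to multiples of $\ket{+^n}$.

Let $i'=i\pm1$ and $j=\max\{i,i'\}$. Qubit $j$ occupies a digit $\zeta$ in $\mathcal H_i$ and a digit $\zeta'$ of the other coordinate in $\mathcal H_{i'}$. The remaining qubits $y$ occupy the same digits in both spaces. For $M=2R(y)_{\zeta'\zeta}$ and $\psi\in\mathcal H_i$,
\[
(\Pi_{i'}M\psi)(y,\zeta')=\sum_{\zeta=0}^1R(y)_{\zeta'\zeta}\,\psi(y,\zeta).
\]
This move applies the gate $R$ to qubit $j$ and is an isometry from $\mathcal H_i$ onto $\mathcal H_{i'}$. It is a pair of chain steps, namely $\mathbb E^1_{i'}M$ followed by $\mathbb E^2_{n-i'}$.

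Start with the pair $\Pi_*$ and $i=0$. Apply each gate in at most $n$ moves, using identity gates to reach its target, and finish with $\Pi_*$. The product is $\alpha\Pi_*$. Repeat the whole sequence $k$ times.

In any product of consecutive steps, the first complete pair has norm at most $2$. Every later pair is a contraction on the range of its predecessor. An incomplete pair contributes at most $1$ at the beginning and at most $2$ at the end. This proves \eqref{chain}.
\end{proof}

\subsection{A first-order system and its adjoint}

We next replace the averages by differential equations. Each unknown is assigned one direction of differentiation and is coupled only to unknowns of the other direction. Section~\ref{sec:medium} realizes systems with exactly this structure. We construct both a solution and an adjoint solution, in the manner of the positive and negative witnesses of a span program \cite{Reichardt}.

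\begin{lemma}[From averaging chains to first-order systems]\label{lem:system}
Given an averaging chain, put $m=12T+1$. There are directions $q_\mu\in\{1,2\}$, lengths $l_\mu\ge0$, and real functions $K_{\mu\nu}$, $z_\mu$, $\phi_\mu$ on $\mathbb R^2$, where $0\le\mu\le m$ and $1\le\nu\le m$, with the following properties.
\begin{enumerate}
\item We have $q_0=1$ and $l_0=1$. The other lengths are at most $1/(4T)$ and are integer multiples of $2^{-n-2}/T$. Moreover, $K_{\mu\nu}=0$ if $q_\mu=q_\nu$, and $\sum_{\mu,\nu}\|K_{\mu\nu}\|_\infty\le C$.
\item The functions $z_\mu$ satisfy
\begin{equation}\label{primal}
l_\mu\partial_{q_\mu}z_\mu=\sum_\nu K_{\mu\nu}z_\nu,\qquad
\int_\Omega z_0=\frac\alpha{256},\qquad \sum_\mu\|z_\mu\|^2\le C.
\end{equation}
\item We have $\phi_0=\frac12-x_1$ and, for $\nu\ge1$,
\begin{equation}\label{dual}
l_\nu\partial_{q_\nu}\phi_\nu+\sum_\mu K_{\mu\nu}\phi_\mu=\frac\alpha{16}\,\delta_{\nu1}\one_Q,\qquad
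\sum_\mu\|\phi_\mu\|^2\le CT^4.
\end{equation}
\item On each cell of the grid of width $2^{-n-2}$, the $K_{\mu\nu}$ are constant, and $z_\mu,\phi_\mu$ are polynomials of degree at most two. Except for $\phi_0$, the functions $z_\mu,\phi_\mu$ are supported in $[\frac18,\frac78]^2$.
\end{enumerate}
The derivatives are distributional. The values $K_{\mu\nu}(x)$ are given explicitly in terms of $x$ and $M_1(x),\cdots,M_T(x)$.
\end{lemma}
\begin{proof}
Divide $M_1$ by $\sqrt T$ and multiply $M_T$ by $\sqrt T$, keeping the same notation. The full product in \eqref{chain} is unchanged.

\noindent\textbf{Step 1: Averages as sums of two antiderivatives.}
Fix a step $t$, and write $q=q(t)$ and $w=2^{-i_t-2}$. Let $I_j=[b_j,b_{j+1})$, where $b_j=\frac38+jw$. For $\rho\in\mathbb Z/3\mathbb Z$, let $\one_\rho$ be the indicator of the strips $x_q\in I_j$ with $j\equiv\rho$. For $g\in L^2(Q)$ and $s=\pm1$, define $\mathcal I_{\rho,s}g$ on each line in direction $q$ as follows. On $I_j$ with $j\equiv\rho$, set
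\[
\mathcal I_{\rho,+}g=\frac1w\int_{b_j}^{x_q}g,\qquad
\mathcal I_{\rho,-}g=\frac1w\int_{x_q}^{b_{j+1}}g.
\]
Set $\mathcal I_{\rho,s}g=0$ on $I_{j-s}$. On $I_{j+s}$, take the affine function that makes the result continuous along the line. Then $\mathcal I_{\rho,s}g$ is supported in $[\frac18,\frac78]^2$, and
\begin{equation}\label{antiderivative}
\one_\rho\,w\partial_q\mathcal I_{\rho,s}g=s\one_\rho g,\qquad
\one_{\rho-s}\mathcal I_{\rho,s}g=0,\qquad
\sum_{\rho,s}\one_\rho\mathcal I_{\rho,s}g=\mathbb E^q_{i_t}g.
\end{equation}
The Cauchy--Schwarz inequality on each interval gives
\begin{equation}\label{antibound}
\|\mathcal I_{\rho,s}g\|+\|w\partial_q\mathcal I_{\rho,s}g\|\le C\|g\|.
\end{equation}

\noindent\textbf{Step 2: The equations.}
The unknown $z_1$ has direction $2$, length $0$, and the trivial equation $0=0$. Put $Z_0=z_1$. For each $(t,\rho,s)$, introduce an unknown $p=p_{t,\rho,s}$ of direction $q$ and length $w/T$, and an unknown $\chi=\chi_{t,\rho,s}$ of direction $\bar q$ and length $0$. Their respective equations are
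\begin{equation}\label{gadget}
\frac wT\,\partial_qp=\frac1T\big(s\one_\rho M_tZ_{t-1}+\one_{\rho+s}\chi\big),\qquad
0=\frac1T\one_{\rho-s}\,p,
\end{equation}
where $Z_t$ abbreviates $\sum_{\rho,s}\one_\rho\,p_{t,\rho,s}$, formed with the indicators of step $t$. The equation of $z_0$ is
\begin{equation}\label{macro}
\partial_1z_0=\sgn(\tfrac12-x_1)\one_QZ_T.
\end{equation}
These equations define $K_{\mu\nu}$. Since the directions alternate and $T$ is even, only opposite directions are coupled. Equation~\eqref{macro} has six coefficients of size at most one. Each step contributes $\mathcal O(1)$ coefficients, of size $\mathcal O(1/T)$ for $t<T$ and $\mathcal O(T^{-1/2})$ for $t=T$. This proves the first property.

\noindent\textbf{Step 3: The solution.}
Take $z_1=\one_Q$ and, successively,
\[
p=\mathcal I_{\rho,s}(M_tZ_{t-1}),\qquad \chi=\one_{\rho+s}\,w\partial_qp.
\]
By \eqref{antiderivative}, these functions satisfy \eqref{gadget}, and $Z_t=G_tZ_{t-1}$. Hence $Z_T=\alpha\one_Q$. Equation~\eqref{macro} is solved by $z_0=\alpha(\frac18-|x_1-\frac12|)\one_Q$, whose integral is $\alpha/256$. By \eqref{chain} and the rescaling, $\|M_tZ_{t-1}\|^2\le C/T$ for $t<T$, while $\|M_TZ_{T-1}\|\le C$. Now \eqref{antibound} gives \eqref{primal}.

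\noindent\textbf{Step 4: The adjoint solution.}
Put $F_T=|x_1-\frac12|\one_Q$ and $F_{t-1}=G_t^*F_t=M_t\mathbb E^{q}_{i_t}F_t$. Then $\|F_t\|\le C\sqrt T$ and $F_0=\alpha\Pi_*F_T=\frac\alpha{16}\one_Q$. For the indices of $p$ and $\chi$, choose
\[
\phi_p=Ts\,\mathcal I_{\rho,-s}F_t,\qquad \phi_\chi=-\one_{\rho-s}\,w\partial_q\phi_p.
\]
The norm bound in \eqref{dual} follows from \eqref{antibound}.

Multiply the right-hand side of each equation by its $\phi_\mu$ and add. The coefficient of $Z_T$ is $F_T$. By \eqref{antiderivative}, the coefficient of $Z_{t-1}$ is
\[
\frac1TM_t\sum_{\rho,s}s\one_\rho\phi_p=M_t\mathbb E^q_{i_t}F_t=F_{t-1}.
\]
The left-hand side of the equation in \eqref{dual} is therefore $F_0$ for $\nu=1$. For the indices of $p$ and $\chi$, it equals
\[
\frac wT\,\partial_q\phi_p+\frac1T\one_{\rho-s}\phi_\chi+\one_\rho F_t
\qquad\text{and}\qquad
\frac1T\one_{\rho+s}\phi_p,
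\]
respectively. By \eqref{antiderivative}, both expressions vanish on each of the three classes of strips. Finally, every $Z_t$ is cellwise constant and every $F_t$ is cellwise affine, which gives the fourth property.
\end{proof}

\section{Realization by an anisotropic elastic medium}\label{sec:medium}

The system of Lemma~\ref{lem:system} has many unknowns, whereas a displacement has two components. We let $v_q$ carry all unknowns of direction $q$, each as the amplitude of a separate oscillation in $x_{\bar q}$. These oscillations are affordable because the shear modulus is small. All their amplitudes appear in the single shear strain $e_3$. The material then ties $e_1$ and $e_2$ to oscillating multiples of $e_3$, and the resonant terms reproduce \eqref{primal}.

\subsection{Carrier frequencies and the stiffness}

Fix an averaging chain, its system from Lemma~\ref{lem:system}, and an integer $\lambda\ge1$. Let $\eta$ be the largest power of two not exceeding $(2^nT\lambda)^{-C_2}$, where $C_2$ is an absolute constant.

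In this section, $X\lesssim Y$ means $X\le(2^nT)^CY$, with an absolute exponent $C$ that does not depend on $C_2$. For functions, $F\approx G$ means $\|F-G\|\lesssim\eta^{1/2}$. We choose $C_2$ so large that every quantity shown below to be $\lesssim\eta^{1/2}$ is at most $\lambda^{-1/2}$.

Set $\tilde l_0=1$ and
\[
\beta=\eta^5,\qquad h=2^{-L}=\eta^{15},\qquad
\tilde l_\mu=l_\mu+\mu\eta^2,\qquad \omega_\mu=\frac1{\beta\tilde l_\mu}\quad(1\le\mu\le m).
\]
For large $C_2$, the numbers $\tilde l_1,\cdots,\tilde l_m$ lie in $[\eta^2,1/T]$ and differ pairwise by at least $\eta^2$. Consequently,
\begin{equation}\label{frequencies}
\eta^{-5}\le\omega_\mu\le\eta^{-7},\qquad |\omega_\mu-\omega_\nu|\ge\eta^{-3}\quad(\mu\ne\nu).
\end{equation}
Define the carriers $\sn_0=1$ and
\[
\sn_\mu=\sqrt2\sin(\omega_\mu x_{\bar q_\mu}),\qquad
\cs_\mu=\sqrt2\cos(\omega_\mu x_{\bar q_\mu})\qquad(\mu\ge1),
\]
and put
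\begin{equation}\label{U}
U_q=\sum_{\mu:\,q_\mu=q}\ \sum_\nu K_{\mu\nu}\,\sn_\mu\cs_\nu,\qquad q=1,2.
\end{equation}
In each nonzero term, $\sn_\mu$ depends only on $x_{\bar q}$ and $\cs_\nu$ depends only on $x_q$. On each mesh cell, let $\widehat U_q$ be a binary fraction within $\eta$ of the value of $U_q$ at the center. The stiffness is defined by
\begin{equation}\label{stiffness}
e^TAe=|e|^2+\lambda(r_1^2+r_2^2),\qquad r_q=e_q-\widehat U_qe_3.
\end{equation}
Lemma~\ref{lem:system} gives $|\widehat U_q|\le C$, so \eqref{class} holds with $\kappa=C\lambda$.

\subsection{Oscillatory terms}

A smooth function $g$ on $\overline\Omega$ is called \emph{slow} if its derivatives of order $j\le2$ are $\lesssim\eta^{-j}$ pointwise. A real function is called \emph{$q$-fast} if it is a sum of $\lesssim1$ terms $g(x)\exp(\mathrm i\xi\cdot x)$ in which $g$ is slow, $|\xi_q|\ge\eta^{-3}$, and $|\xi_1|,|\xi_2|\le2\eta^{-7}$.

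\begin{lemma}[Correctors for fast terms]\label{lem:fast}
If $R$ is $q$-fast, there is a real smooth function $\Psi$ with
\begin{equation}\label{corrector}
|\Psi|+|\partial_q\Psi-R|+\beta|\partial_{\bar q}\Psi|\lesssim\eta,\qquad \|\Psi\|_{H^2}\lesssim\eta^{-14}.
\end{equation}
Moreover,
\begin{equation}\label{weak}
|(R,\beta\partial_{\bar q}v_q)|\lesssim\eta\|Dv\|\qquad\text{for all }v\in V.
\end{equation}
If the amplitudes $g$ have compact support in $\Omega$, then so does $\Psi$, and $|\int_\Omega R|\lesssim\eta$.
\end{lemma}
\begin{proof}
Let $\Psi$ be the real part of $\sum g\exp(\mathrm i\xi\cdot x)/(\mathrm i\xi_q)$. The three terms on the left of \eqref{corrector} are $\lesssim\eta^3$, $\lesssim\eta^2$, and $\lesssim\eta^5\eta^{-7}\eta^3=\eta$, respectively. Differentiating twice gives the $H^2$ bound. By \eqref{swap},
\[
(R,\beta\partial_{\bar q}v_q)=(R-\partial_q\Psi,\beta\partial_{\bar q}v_q)+(\beta\partial_{\bar q}\Psi,\partial_qv_q),
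\]
which proves \eqref{weak}. In the compactly supported case, $\int_\Omega\partial_q\Psi=0$.
\end{proof}

\subsection{Two-sided bounds for the compliance}

The proof below is a quantitative use of oscillating test functions \cite{Tartar}. The solution $z$ yields a trial displacement, and the adjoint solution $\phi$ yields a trial stress.

\begin{theorem}[Compliance of the encoded medium]\label{thm:medium}
There are absolute constants $c_1>0$ and $C_1\ge1$ with the following property. Consider an averaging chain of depth $n$, length $T$, and value $\alpha$, and an integer $\lambda\ge1$. The medium \eqref{stiffness} has
\[
L=\mathcal O(n+\log T+\log\lambda),\qquad \beta=h^{1/3},\qquad \kappa=\mathcal O(\lambda),
\]
and, for every $0\le c\le1$,
\begin{equation}\label{main}
c_1|\alpha|-\lambda^{-1/2}\ \le\ \sqrt{J_L}\ \le\ \sqrt J\ \le\ C_1\big(|\alpha|+T^2\lambda^{-1/2}\big).
\end{equation}
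Its stiffness on a cell can be computed in time polynomial in $n$, $T$, and $\log\lambda$ from the values of $M_1,\cdots,M_T$ on that cell, given to $\mathcal O(L)$ bits.
\end{theorem}
\begin{proof}
The statements about parameters and evaluation follow from the construction. It remains to prove \eqref{main}.

\noindent\textbf{Step 1: Smoothing.}
Let $\tilde K_{\mu\nu}$, $\tilde z_\mu$, and $\tilde\phi_\mu$ be the convolutions with an even mollifier of radius $\eta$. In particular, $\tilde\phi_0=\phi_0$. By inverse estimates for polynomials, the functions of Lemma~\ref{lem:system} and their cellwise derivatives are $\lesssim1$. Hence the mollified functions are slow, and so is $\tilde l_\mu\partial_{q_\mu}\tilde\phi_\mu$.

The $\eta$-neighborhood in $\Omega$ of the lines of the grid of width $2^{-n-2}$ has area $\lesssim\eta$. Thus mollification changes each of these piecewise polynomials, and each product of two of them, by $\lesssim\eta^{1/2}$ in $L^2$. Replacing $l_\mu$ by $\tilde l_\mu$ changes a derivative term by $\lesssim\eta^2\eta^{-1}$. Therefore
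\begin{equation}\label{smoothed}
\tilde l_\mu\partial_{q_\mu}\tilde z_\mu\approx\sum_\nu\tilde K_{\mu\nu}\tilde z_\nu,\qquad
\tilde l_\nu\partial_{q_\nu}\tilde\phi_\nu+\sum_\mu\tilde K_{\mu\nu}\tilde\phi_\mu\approx\frac\alpha{16}\,\delta_{\nu1}\one_Q.
\end{equation}
Let $\tilde U_q$ be given by \eqref{U} with $\tilde K_{\mu\nu}$ in place of $K_{\mu\nu}$. Since $h\eta^{-7}\le\eta$, we have $\tilde U_q\approx U_q\approx\widehat U_q$.

\noindent\textbf{Step 2: A displacement of bounded energy.}
Put $\tau=\sum_{\nu\ge1}\tilde z_\nu\cs_\nu$. By \eqref{frequencies}, the function $\cs_\nu\cs_{\nu'}-\delta_{\nu\nu'}$ is $\bar q_\nu$-fast for all $\nu,\nu'\ge1$. This holds whether or not the two directions agree. Lemma~\ref{lem:fast} and \eqref{primal} then give $\|\tau\|\le C$. For the same reason,
\[
R_q:=\tilde U_q\tau-\sum_{\mu:\,q_\mu=q}\ \sum_\nu\tilde K_{\mu\nu}\tilde z_\nu\sn_\mu
\]
is $q$-fast, with compactly supported amplitudes. Let $\Psi_q$ be its corrector, and define $v\in V$ by
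\[
v_q=\sum_{\mu:\,q_\mu=q}\tilde l_\mu\tilde z_\mu\sn_\mu+\Psi_q.
\]
Since $\beta\tilde l_\mu\omega_\mu=1$, differentiating the carriers in $e_3(v)$ produces exactly $\tau$. The other terms are $\lesssim\eta$, so $e_3(v)\approx\tau$. The carriers in $v_q$ do not depend on $x_q$. Hence \eqref{corrector}, \eqref{smoothed}, and $|\tau|\lesssim1$ give
\[
e_q(v)\approx\sum_{\mu:\,q_\mu=q}\ \sum_\nu\tilde K_{\mu\nu}\tilde z_\nu\sn_\mu+R_q
=\tilde U_q\tau\approx\widehat U_qe_3(v).
\]
Thus $r_q(v)\approx0$ and $\|e(v)\|\le C$. Also, $\|v\|\le C$, because $\tilde l_\mu\le1/T$ for $\mu\ge1$. Lemma~\ref{lem:fast} shows that $|\int_\Omega v_1-\alpha/256|\lesssim\eta$.

The nodal interpolant $v^h\in V_L$ satisfies $\|v-v^h\|_{H^1}\le Ch\|v\|_{H^2}\lesssim\eta^{15}\eta^{-14}$. It therefore obeys the same estimates. By the choice of $C_2$,
\[
a(v^h,v^h)\le C,\qquad \Big|\int_\Omega v^h_1\Big|\ge\frac{|\alpha|}{256}-\lambda^{-1/2}.
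\]
The lower bound in \eqref{main} follows from \eqref{variational}.

\noindent\textbf{Step 3: A bound for every displacement.}
Put $\sigma_q=\sum_{\mu:\,q_\mu=q}\tilde\phi_\mu\sn_\mu$. If $q_\mu=q_{\mu'}=q$, then $\sn_\mu\sn_{\mu'}-\delta_{\mu\mu'}$ is $\bar q$-fast. Hence Lemma~\ref{lem:fast} and \eqref{dual} give $\|\sigma_q\|\le CT^2$.

Now let $v\in V$ be arbitrary, and write $X\doteq Y$ when $|X-Y|\lesssim\eta^{1/2}\|Dv\|$. We evaluate $\sum_q(\sigma_q,r_q(v))$, beginning with the terms that contain $e_q(v)$. For $\mu=0$, integration by parts gives
\begin{equation}\label{term0}
(\phi_0,\partial_1v_1)=\int_\Omega v_1.
\end{equation}
For $\mu\ge1$ and $q=q_\mu$, put $\Phi=-\tilde\phi_\mu\cs_\mu/\omega_\mu$. Then $\partial_{\bar q}\Phi\approx\tilde\phi_\mu\sn_\mu$ and $\partial_q\Phi=-\beta\tilde l_\mu(\partial_q\tilde\phi_\mu)\cs_\mu$. Identity \eqref{swap} yields
\begin{equation}\label{term1}
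(\tilde\phi_\mu\sn_\mu,\partial_qv_q)
\doteq-\big(\tilde l_\mu(\partial_q\tilde\phi_\mu)\cs_\mu,\ \beta\partial_{\bar q}v_q\big)
\doteq-\big(\tilde l_\mu(\partial_q\tilde\phi_\mu)\cs_\mu,\ e_3(v)\big).
\end{equation}
In the last step, the first factor is $\bar q$-fast, so \eqref{weak} bounds its product with $\beta\partial_qv_{\bar q}$.

For the terms that contain $\widehat U_q$, we have $\sigma_q\widehat U_q\approx\sigma_q\tilde U_q$, since $|\sigma_q|\lesssim1$. Furthermore,
\[
\sigma_q\tilde U_q-\sum_{\mu:\,q_\mu=q}\sum_\nu\tilde K_{\mu\nu}\tilde\phi_\mu\cs_\nu
=\sum_{\mu,\mu':\,q_\mu=q_{\mu'}=q}\ \sum_\nu\tilde K_{\mu\nu}\tilde\phi_{\mu'}(\sn_\mu\sn_{\mu'}-\delta_{\mu\mu'})\cs_\nu.
\]
The bracket oscillates in $x_{\bar q}$ and $\cs_\nu$ oscillates in $x_q$. The right-hand side is thus both $1$-fast and $2$-fast, and \eqref{weak} applies to both summands of $e_3(v)$. Therefore
\begin{equation}\label{term2}
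\sum_q(\sigma_q,\widehat U_qe_3(v))\doteq\sum_{\mu,\nu}\big(\tilde K_{\mu\nu}\tilde\phi_\mu\cs_\nu,\ e_3(v)\big).
\end{equation}
Combining \eqref{term0}--\eqref{term2} with the second relation in \eqref{smoothed}, we obtain
\[
\int_\Omega v_1\doteq\sum_q(\sigma_q,r_q(v))+\frac\alpha{16}\big(\one_Q\cs_1,e_3(v)\big).
\]
By \eqref{stiffness} and \eqref{korn}, each of $\sqrt\lambda\|r_q(v)\|$, $\|e_3(v)\|$, and $\|Dv\|$ is at most $Ca(v,v)^{1/2}$. It follows that
\[
\Big|\int_\Omega v_1\Big|\le C\big(T^2\lambda^{-1/2}+|\alpha|\big)\,a(v,v)^{1/2}.
\]
The upper bound in \eqref{main} follows from \eqref{variational}.
\end{proof}

\begin{remark}[Interpretation as a fiber-reinforced sheet]
Let $\nabla^sv$ be the symmetric gradient, $\bm t_1=(1,-\beta\widehat U_1)^T$, and $\bm t_2=(-\beta\widehat U_2,1)^T$. The energy density
\[
2\beta^2|\nabla^sv|^2+\lambda\sum_{q=1}^2\big(\bm t_q^T\,\nabla^sv\,\bm t_q\big)^2
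=e_3^2+2\beta^2(e_1^2+e_2^2)+\lambda\sum_{q=1}^2\big(r_q+\beta^2\widehat U_q^2e_{\bar q}\big)^2
\]
describes a homogeneous isotropic matrix reinforced by fibers along $\bm t_1$ and $\bm t_2$. We have $|e|^2\le C(r_1^2+r_2^2+e_3^2)$, and $\lambda\beta^4$ is small for large $C_2$. This density is therefore within absolute constant factors of \eqref{stiffness}, and so is its compliance. The circuit is encoded entirely in deviations of size $\mathcal O(\beta)$ of the fiber directions from the axes.
\end{remark}

\section{Complexity analysis}\label{sec:complexity}

All algorithms are required to succeed with probability at least $2/3$.

\subsection{Estimation of the compliance}

\begin{theorem}[Quantum query and gate complexity]\label{thm:algorithm}
Assume \eqref{class}, and let $0<\varepsilon\le1/2$. Either of $J$ and $J_L$ can be estimated to additive error $\varepsilon$ with
\[
\mathcal O\big(\sqrt\kappa\,\varepsilon^{-1}\log(\kappa/\varepsilon)\big)
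\]
quantum queries, uniformly in $L$, $0<\beta\le1/2$, and $c\ge0$. The number of other gates is polynomial in $L$, $\kappa$, $1/\varepsilon$, and the bit lengths of $\beta$, $c$, and the entries of $A$.
\end{theorem}
\begin{proof}
For $J_L$, take $\ell=L$. For $J$, Lemma~\ref{lem:error} provides a level $\ell$, polynomial in the stated parameters, with $|J-J_\ell|\le\varepsilon/3$.

The coefficient vector $\bm f$ of the load is the uniform superposition of the constant modes in the first component. It has unit norm and is prepared by Hadamard gates. The Galerkin equations and \eqref{korn} give
\[
J_\ell=\bm f^T\mathcal E(\mathcal C^T\mathcal C)^{-1}\mathcal E^T\bm f=\|(\mathcal C^+)^T\mathcal E^T\bm f\|_2^2.
\]
Suppose a matrix $X$ is encoded with normalization one and its nonzero singular values are at least $\delta\le1/2$. Then $\delta X^+/2$ can be encoded to error $\delta'\le\delta$ with $\mathcal O(\delta^{-1}\log(1/\delta'))$ calls \cite[Theorem~41]{GSLW}. By Lemma~\ref{lem:encoding}, this applies to $X=\mathcal C/\sqrt{2\kappa}$ with $\delta=1/(2\sqrt\kappa)$, and it encodes $\mathcal C^+/\sqrt8$.

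Choose $\delta'$ to be a small constant multiple of $\varepsilon\delta$, and allocate the gate errors over the calls. Applying the two adjoint encodings to $\bm f$ then succeeds with a probability within $\varepsilon/24$ of $J_\ell/8$. Amplitude estimation \cite{BHMT} determines this probability to within $\varepsilon/24$ using $\mathcal O(1/\varepsilon)$ repetitions.
\end{proof}

\subsection{Completeness and the classical lower bound}

Using the constants of Theorem~\ref{thm:medium}, fix an integer $k\ge1$ such that
\[
C_1100^{-k}\le\frac{b_*}8,\qquad\text{where }b_*=c_1(3/5)^k,
\]
and set $J_*=b_*^2/4$. There is an absolute integer $C_3$ such that $\lambda\ge C_3T^4$ implies $C_1T^2\lambda^{-1/2}\le b_*/8$. For such $\lambda$, estimate \eqref{main} gives
\begin{equation}\label{gap}
|\alpha|\ge(3/5)^k\ \Longrightarrow\ J\ge J_L\ge2J_*,\qquad
|\alpha|\le100^{-k}\ \Longrightarrow\ J_L\le J\le J_*.
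\end{equation}

\begin{theorem}[BQP-completeness]\label{thm:bqp}
Fix a binary fraction $c\in[0,1]$. The input consists of $L$ and $\kappa$ in unary, $\beta$ in binary, and a Boolean circuit that returns $A$ on a given cell. It is promised that \eqref{class} holds and that $J\ge2J_*$ or $J\le J_*$. Deciding which case holds is complete for promise BQP under polynomial-time many-one reductions.

For every fixed $0<\delta<1$, the problem remains complete if, in the second case, $J\le\kappa^{-1+\delta}$ is also promised. Both statements hold with $J_L$ in place of $J$.
\end{theorem}
\begin{proof}
Membership follows from Theorem~\ref{thm:algorithm} with $\varepsilon=J_*/3$.

For hardness, consider an input of length $N$ to a problem in promise BQP. By universality \cite{Aharonov} and majority voting, we can construct a polynomial-size circuit of Hadamard, NOT, and Toffoli gates that decides this input with error at most $2^{-N}$. Run the circuit, flip a fresh qubit if it rejects, and run its inverse. The all-zero diagonal entry of the resulting circuit is the acceptance probability. After conjugation by Hadamard gates, Lemma~\ref{lem:chain} gives a chain whose value $\alpha$ is this probability. Its depth and length are polynomial in $N$, and padding ensures $T\ge N$.

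Apply Theorem~\ref{thm:medium} with $\lambda=C_3T^{\lceil8/\delta\rceil}$ and $\kappa=C\lambda$. The parameters and the circuit for $A$ are computable in polynomial time. For large $N$, implication \eqref{gap} gives the required gap. In the rejecting case, we also have
\[
J_L\le J\le2C_1^2\big(4^{-N}+T^4/\lambda\big)\le\kappa^{-1+\delta}
\]
for large $N$. The finitely many remaining inputs are handled by a table.
\end{proof}

A fixed trial function in \eqref{variational} shows that $1/(C\kappa)\le J\le C$ for every admissible medium with $c\le1$. Thus it is already BQP-hard to distinguish compliances near the two ends of this elementary range.

\begin{theorem}[Exponential query separation]\label{thm:separation}
Fix a binary fraction $c\in[0,1]$. There is an absolute constant $\gamma>0$ such that, for every sufficiently large $L$, the following holds for $\kappa=L^4$ and some $\beta\ge h^{1/3}$. Given oracle access to a stiffness satisfying \eqref{class}, one can distinguish $J\ge2J_*$ from $J\le J_*$ with $\mathcal O(L^2\log L)$ quantum queries. Every randomized classical algorithm for this task needs at least $h^{-\gamma}$ queries. The same holds with $J_L$ in place of $J$.
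\end{theorem}
\begin{proof}
The quantum bound is Theorem~\ref{thm:algorithm}. For the classical bound, let $g_1,g_2:\{0,1\}^n\to\{\pm1\}$ have diagonal sign matrices $O_1,O_2$, and let $H$ be the Hadamard gate. Put
\[
\Phi=\bra{+^n}O_2H^{\otimes n}O_1\ket{+^n}=2^{-3n/2}\sum_{y,y'}g_1(y)(-1)^{y\cdot y'}g_2(y').
\]
Aaronson and Ambainis \cite{AA} prove that distinguishing $\Phi\ge3/5$ from $|\Phi|\le1/100$ requires $\Omega(2^{n/2}/n)$ randomized queries to $g_1$ and $g_2$.

Absorb $O_1$ into the Hadamard gate on qubit $1$ and $O_2$ into the one on qubit $n$. Lemma~\ref{lem:chain} gives a chain of length $T=k(2n+4)$ and value $\Phi^k$. With $\lambda=C_3T^4$, Theorem~\ref{thm:medium} gives a medium with $\mathcal O(n)$ levels and contrast $\mathcal O(n^4)$. Its parameter $\beta$ does not depend on $g_1,g_2$, and its stiffness on a cell is determined by $2k$ queries to these functions.

Choose $n=\lfloor L/C\rfloor$ with $C$ large enough that the medium has at most $L$ levels and contrast at most $L^4$. Refining its mesh to level $L$ preserves \eqref{gap}, by \eqref{variational}. Any classical algorithm for the compliance therefore makes $\Omega(2^{n/2}/n)$ queries, which exceeds $2^{\gamma L}$ for a suitable $\gamma>0$ and large $L$.
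\end{proof}

\section{Comparison and concluding discussion}\label{sec:discussion}

The solvers of \cite{DP,JLMY,YYZ} show that preconditioning can make the quantum cost polylogarithmic in the mesh size. The results above give a class of planar problems in which this cost is attained and, in the query model, provably cannot be matched classically. For circuit input, a classical polynomial-time algorithm would imply that promise BQP equals promise BPP. Input preparation, discretization error, and readout are all included in the quantum cost. By \eqref{korn}, two coupled reaction--diffusion equations already suffice.

There is no conflict with \cite{MP}. Our accuracy is fixed, and the fine mesh is needed to describe the material. Camar-Eddine and Seppecher \cite{CS} showed that three-dimensional composites of unbounded contrast can approximate very general nonlocal elastic energies. The additional requirement here is quantitative: the medium carries $2^n$ amplitudes while staying within a polynomial factor of one constant-coefficient operator. This is what keeps the problem inside BQP.

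The hard media are specially designed. Their reference shear modulus is polynomially small in $h$, their contrast grows with the circuit, and the exponent $\gamma$ has not been optimized. The theorems are worst-case asymptotic statements and do not predict a speedup for a particular engineering material.

\appendix
\section{Proof of Lemma~\ref{lem:error}}\label{app:error}

We use the perturbation argument of Meyers \cite{Meyers} in a scale of fractional spaces adapted to $D$. Expand the components of $\xi\in L^2(\Omega)^6$ in orthonormal trigonometric bases. Use $\cos(\pi j_1x_1)\sin(\pi j_2x_2)$ for components $1$ and $4$, the corresponding sine--cosine products for components $2$ and $5$, and sine--sine products for components $3$ and $6$. Let $Y^\theta$ have the squared norm $\sum_{\bm j}(1+|\bm j|)^{2\theta}|\xi_{\bm j}|^2$.

The orthogonal projection $P$ onto $DV$ acts separately on each frequency $\bm j$. It is therefore a contraction on every $Y^\theta$, whatever the values of $\beta$ and $c$. In one dimension, the sine and cosine norms of order $1/4$ are both equivalent to the norm of $H^{1/4}(0,1)$. Indicators of intervals are uniformly bounded multipliers on that space \cite[Chapter~1, Section~11]{LM}. Applying these facts in each variable shows that $Y^{1/4}=H^{1/4}(\Omega)^6$, with absolute equivalence constants, and that cell indicators are uniformly bounded multipliers on it.

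Let $N=I-B/(2\kappa)$. Multiplication by $N$ has norm at most $1-3/(8\kappa)$ on $Y^0$. Summing over the cells bounds its norm on $Y^{1/4}$ by $C4^L$. Interpolation gives
\[
\|N\|_{Y^\theta\to Y^\theta}\le\Big(1-\frac3{8\kappa}\Big)^{1-4\theta}(C4^L)^{4\theta}\le1-\frac1{8\kappa},
\qquad \theta=\frac{4c_0}{\kappa L},
\]
when the absolute constant $c_0$ is small enough.

Let $u^0\in V$ solve $(Du^0,Dv)=(f,v)$ for all $v\in V$. Its sine expansion gives $\|Du^0\|_{Y^1}\le C/\beta$. Equation~\eqref{problem} reads $PBDu=Du^0$, or equivalently
\[
Du=PNDu+\frac1{2\kappa}Du^0.
\]
The Neumann series converges in $Y^\theta$, and hence $\|Du\|_{Y^\theta}\le C/\beta$.

Let $u^\Lambda$ be the sine series of $u$ truncated to $|\bm j|\le\Lambda$, and let $I_\ell$ be nodal interpolation. Since $\|u^\Lambda\|_{H^2}\le C\Lambda^2\|u\|\le C\Lambda^2$, we have
\[
\|D(u-u^\Lambda)\|\le C\beta^{-1}\Lambda^{-\theta},\qquad
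\|D(u^\Lambda-I_\ell u^\Lambda)\|\le C\sqrt{1+c}\;h_\ell\Lambda^2.
\]
Take $\Lambda=h_\ell^{-1/4}$. Galerkin optimality and \eqref{korn} give
\[
\|u-u_\ell\|\le\|D(u-u_\ell)\|\le C\sqrt\kappa\,\|D(u-I_\ell u^\Lambda)\|
\le C\beta^{-1}\sqrt{\kappa(1+c)}\;h_\ell^{\theta/4}.
\]
Finally, $|J-J_\ell|\le\|u-u_\ell\|$ because $\|f\|=1$. \qed

\end{document}
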